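# Kernel Independence by Halving the Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a simple proof of the theorem of Bach and Jordan that two random vectors are independent exactly when their canonical correlation in a Gaussian reproducing kernel Hilbert space is zero. Expanding one square shows that if a Gaussian kernel detects no dependence, then neither does the kernel with half the variance. Repeating this step proves the theorem. The proof covers all distributions, dimensions and kernel widths. It uses Fubini's theorem and dominated convergence, and needs no Fourier transform, analyticity or universality theorem.

## 1 Introduction

A kernel measure of dependence tests two random vectors $x_1$ and $x_2$ by correlating functions of one with functions of the other. The functions range over a reproducing kernel Hilbert space (RKHS) $\mathcal F$, and the outcome is summarized by the *$\mathcal F$-correlation*:

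$$\rho_{\mathcal F}=\sup_{f_1,f_2\in\mathcal F}\operatorname{corr}\big(f_1(x_1),f_2(x_2)\big). \tag{1}$$

Bach and Jordan (2001, Theorem 2) proved that for a Gaussian kernel of any fixed width, $\rho_{\mathcal F}=0$ is equivalent to independence. This theorem is what justifies their contrast functions for independent component analysis.

The difficulty is that the width is fixed, whereas dependence can occur at arbitrarily fine scales. The original proof reaches those scales through the Fourier description of $\mathcal F$ and the uniqueness theorem for characteristic functions. Later proofs use universality on compact sets (Gretton et al., 2005), the spectral representation of the kernel (Sriperumbudur et al., 2010), or uniqueness for moment generating functions (Ziegel et al., 2022). In each case the passage to fine scales is left to a separate theorem.

In this paper we make that passage directly. Let $\mu$ be the joint law minus the product of the marginals, and let $u_t$ be its convolution with a Gaussian of variance $t$. The hypothesis gives $u_t=0$ for one value of $t$. The identity

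$$\int u_{t/2}(z)^2\,dz=\int u_{t}\,d\mu$$

then gives $u_{t/2}=0$, hence $u_{t/4}=0$, and in the limit $\mu=0$. The identity is known (Achard, 2006), and the halving step is familiar from the theory of self-adjoint operators. Our contribution is to observe that they suffice to prove the theorem.

Section 2 collects the definitions, and Section 3 gives the proof. Section 4 compares it with earlier proofs, and Section 5 discusses related work.

## 2 Background

We need one fact about the $\mathcal F$-correlation and one about Gaussian densities. Both are proved here.

### 2.1 Kernels and correlation

Fix $\sigma>0$ and let $K(x,y)=\exp(-\|x-y\|^2/2\sigma^2)$ on $\mathbb R^p$. Its RKHS $\mathcal F$ is the Hilbert space of real functions that contains every $K(\cdot,z)$ and satisfies $f(z)=\langle f,K(\cdot,z)\rangle$. The Cauchy–Schwarz inequality gives $|f(x)|\le\|f\|$ and $|f(x)-f(y)|^2\le\|f\|^2(2-2K(x,y))$. Thus functions in $\mathcal F$ are bounded and continuous, and the moments in Eq. (1) always exist.

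If a variance in Eq. (1) is zero, so is the covariance, and we take the correlation to be zero. Replacing $f_1$ by $-f_1$ changes the sign of the correlation, so

$$\rho_{\mathcal F}=0\quad\Longleftrightarrow\quad\operatorname{cov}\big(f_1(x_1),f_2(x_2)\big)=0\ \text{ for all }f_1,f_2\in\mathcal F. \tag{2}$$

### 2.2 Gaussian densities

For $t>0$, let $g_t(z)=(2\pi t)^{-d/2}\exp(-\|z\|^2/2t)$ be the centered Gaussian density on $\mathbb R^d$ with covariance $tI$. The parallelogram law,

$$\|z-a\|^2+\|z-b\|^2=\tfrac12\|a-b\|^2+2\left\|z-\tfrac{a+b}{2}\right\|^2,$$

gives $g_t(z-a)\,g_t(z-b)=g_{2t}(a-b)\,g_{t/2}\big(z-\tfrac{a+b}{2}\big)$. Integrating over $z$ yields the usual rule that variances add:

$$\int g_t(z-a)\,g_t(z-b)\,dz=g_{2t}(a-b). \tag{3}$$

## 3 Characterizing independence

We prove the theorem for two variables, and then describe what follows for more than two.

### 3.1 Two variables

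**Theorem 1 (Bach and Jordan, 2001)** *Let $x_1$ and $x_2$ be random vectors in $\mathbb R^p$ with an arbitrary joint law, and let $\mathcal F$ be the Gaussian RKHS of any width $\sigma>0$. Then $\rho_{\mathcal F}=0$ if and only if $x_1$ and $x_2$ are independent.*

**Proof** Independence makes every covariance in Eq. (2) zero. Conversely, suppose that $\rho_{\mathcal F}=0$. Let $\mu$ be the law of $(x_1,x_2)$ minus the product of its two marginals, a finite signed measure on $\mathbb R^{2p}$. Define

$$u_t(z)=\int g_t(z-a)\,d\mu(a),$$

which is continuous in $z$ by dominated convergence. The Gaussian density factors over the two blocks of coordinates, so Eq. (2) gives, for all $z_1,z_2\in\mathbb R^p$,

$$u_{\sigma^2}(z_1,z_2)=(2\pi\sigma^2)^{-p}\operatorname{cov}\big(K(x_1,z_1),K(x_2,z_2)\big)=0. \tag{4}$$

Expanding the square and using Eq. (3), we have for every $t>0$:

$$\int u_t(z)^2\,dz=\iint g_{2t}(a-b)\,d\mu(b)\,d\mu(a)=\int u_{2t}\,d\mu. \tag{5}$$

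Fubini's theorem applies because $g_t\ge0$, $g_{2t}$ is bounded and $|\mu|$ is finite. Thus $u_{2t}\equiv0$ implies $u_t\equiv0$, and by induction $u_t\equiv 0$ for $t=\sigma^2/2^n$, $n\ge0$.

Let $t\to0$ along this sequence. For any bounded continuous $\varphi$, Fubini's theorem and dominated convergence give

$$0=\int\varphi(z)\,u_t(z)\,dz=\iint\varphi(a+\sqrt t\,w)\,g_1(w)\,dw\,d\mu(a)\;\longrightarrow\;\int\varphi\,d\mu. \tag{6}$$

Hence $\mu=0$,¹ which means that $x_1$ and $x_2$ are independent. ∎

¹ For a nonempty closed set $C$, take $\varphi=\max\{0,1-k\operatorname{dist}(\cdot,C)\}$ and let $k\to\infty$. The joint law and the product law then agree on closed sets, so they have the same distribution function.

The hypothesis was used only in Eq. (4), and only for the functions $K(\cdot,z)$. The same proof therefore allows the two variables to have different dimensions $p_1,p_2$ and different widths $\sigma_1,\sigma_2$. Divide $x_i$ by $\sigma_i$, and work in $\mathbb R^{p_1+p_2}$ starting from $t=1$.

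### 3.2 More than two variables

For $x_1,\dots,x_m$ and $f_1,\dots,f_m\in\mathcal F$, form the matrix with unit diagonal and off-diagonal entries $\operatorname{corr}(f_i(x_i),f_j(x_j))$. Following Bach and Jordan (2001, Appendix A.3), let $\lambda_{\mathcal F}$ be the infimum of its smallest eigenvalue over $f_1,\dots,f_m$.

**Corollary 2** *For a Gaussian kernel, $\lambda_{\mathcal F}=1$ if and only if $x_1,\dots,x_m$ are pairwise independent.*

**Proof** The matrix is symmetric with trace $m$. Its smallest eigenvalue is therefore at most one, with equality exactly when the matrix is the identity. So $\lambda_{\mathcal F}=1$ exactly when every pair has zero $\mathcal F$-correlation, and Theorem 1 applies. ∎

The 2001 report says "independent" at this point, which must be read as pairwise independent (see also Gretton et al., 2005). Two independent uniform signs and their product have $\lambda_{\mathcal F}=1$, but are not mutually independent.

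## 4 Comparison with earlier proofs

The shortest earlier argument that we know is the Fourier one, with the description of $\mathcal F$ removed. It starts from Eq. (4). Computing the Fourier transform of the Gaussian and applying the convolution theorem gives $e^{-\sigma^2\|\omega\|^2/2}\hat\mu(\omega)=0$, so $\hat\mu=0$. One then cites the uniqueness theorem for characteristic functions.

With that citation granted, the argument takes only a few lines, but the citation contains the difficulty. The standard short proof of uniqueness (Feller, 1971, Section XV.3) establishes the inversion formula

$$u_t(z)=(2\pi)^{-d}\int e^{i\omega^Tz}\,e^{-t\|\omega\|^2/2}\,\hat\mu(\omega)\,d\omega,$$

deduces that $u_t\equiv0$ for all $t$, and lets $t\to0$ as in Eq. (6).

Written in full, the Fourier proof thus has the same first and last steps as ours. Between them it needs the transform of the Gaussian, the convolution theorem and the inversion formula, whose only purpose is to carry the equation $u_t\equiv0$ from $t=\sigma^2$ to small $t$. Eq. (5) does this with the parallelogram law and one exchange of integrals. Table 1 lists the corresponding ingredients of the other routes.

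| Proof | How fine scales are reached | Laws covered |
|---|---|---|
| Bach and Jordan (2001) | Fourier description of $\mathcal F$, transforms of modulated Gaussians, a limit, Fourier uniqueness | all |
| Gretton et al. (2005), with Steinwart (2001) | Universality of the kernel, from a power series feature map and the Stone–Weierstrass theorem | compactly supported |
| Sriperumbudur et al. (2010) | Spectral representation of the kernel, Fourier uniqueness | all |
| Ziegel et al. (2022) | Reweighting by a Gaussian, uniqueness for moment generating functions | all |
| This paper | Eq. (5), iterated, and the limit in Eq. (6) | all |

Table 1: Routes to Theorem 1. The three middle rows come from results that also cover other kernels or spaces. We compare them only as proofs of Theorem 1.

## 5 Conclusions

We have proved that the Gaussian $\mathcal F$-correlation characterizes independence by halving the variance of the kernel repeatedly. The argument rests on two properties of Gaussian densities: each is the convolution square of a narrower one, and narrow ones concentrate at a point. Translation invariance is not needed, as Appendix A shows.

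The closest work on dependence is the quadratic measure of Achard et al. (2003), which generalizes that of Rosenblatt (1975). For a Gaussian kernel it is, up to scaling, the left side of Eq. (5), and that equation is a case of Lemma 2.4 of Achard (2006). There the identity is used to construct an estimator, while the characterization of independence is proved with characteristic functions.

In analysis, the implication from $u_{\sigma^2}=0$ to $\mu=0$ is backward uniqueness for the heat equation. Results of this kind are proved by logarithmic convexity (Evans, 2010, Section 2.3.4) or by analyticity of the semigroup (Gigli and Mantegazza, 2012, Proposition 5.16). Our halving step is a degenerate case of logarithmic convexity. It is the classical observation that $T^2v=0$ forces $Tv=0$ for self-adjoint $T$, because $\|Tv\|^2=\langle T^2v,v\rangle$. The limit in Eq. (6) goes back to Weierstrass. We claim none of these ingredients as new. We have not seen them used to prove Theorem 1, although so short an argument may be known informally.

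## A Other kernels

This appendix is not needed for Theorem 1. It shows that the same proof works on spaces with no Fourier transform.

Let $\mathcal X$ be a separable metric space, with a $\sigma$-finite Borel measure $\nu$ that is positive on nonempty open sets. For $t>0$, let $q_t\ge0$ be a bounded continuous function on $\mathcal X\times\mathcal X$. Assume that for all $a,b\in\mathcal X$:

1. $\int q_t(a,z)\,q_t(b,z)\,d\nu(z)=q_{2t}(a,b)$ for every $t>0$;
2. $q_t(a,z)\,d\nu(z)$ is a probability measure, whose mass outside any fixed neighborhood of $a$ tends to zero as $t\to0$.

The first condition makes each $q_t$ symmetric and positive semidefinite. Heat kernels on closed Riemannian manifolds and on finite undirected graphs are examples.

**Theorem 3** *Let $x_1,x_2$ be random variables in $\mathcal X$, and let $\mathcal F$ be the RKHS of $q_s$ for some $s>0$. Then $\rho_{\mathcal F}=0$ if and only if $x_1$ and $x_2$ are independent.*

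**Proof** As in Section 2.1, functions in $\mathcal F$ are bounded and continuous and Eq. (2) holds, so independence gives $\rho_{\mathcal F}=0$.

Conversely, suppose that $\rho_{\mathcal F}=0$. The kernels $Q_t(a,z)=q_t(a_1,z_1)\,q_t(a_2,z_2)$ and the measure $\bar\nu=\nu\otimes\nu$ satisfy the same assumptions on $\mathcal X^2$. Define $\mu$ as before, and let $u_t(z)=\int Q_t(a,z)\,d\mu(a)$, a continuous function. Eq. (2) gives $u_s\equiv0$. Condition 1 gives $\int u_t^2\,d\bar\nu=\int u_{2t}\,d\mu$, so $u_t\equiv0$ for $t=s/2^n$.

For bounded continuous $\varphi$, condition 2 shows that $\int\varphi(z)\,Q_t(a,z)\,d\bar\nu(z)$ is bounded by $\sup|\varphi|$ and tends to $\varphi(a)$ as $t\to0$. Along $t=s/2^n$ we therefore have $0=\int\varphi\,u_t\,d\bar\nu\to\int\varphi\,d\mu$. Thus the joint and product laws agree on closed sets, and hence on all Borel sets. ∎

## References

Achard, S. (2006). A quadratic measure of dependence. arXiv:math/0609259.

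Achard, S., Pham, D.-T., and Jutten, C. (2003). Quadratic dependence measure for nonlinear blind sources separation. In *Proceedings of ICA 2003*, pages 263–268.

Bach, F. R. and Jordan, M. I. (2001). Kernel independent component analysis. Technical Report UCB/CSD-01-1166, University of California, Berkeley. Journal version: *Journal of Machine Learning Research*, 3:1–48, 2002.

Evans, L. C. (2010). *Partial Differential Equations*, second edition. American Mathematical Society, Providence, RI.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, volume II, second edition. John Wiley & Sons, New York, NY.

Gigli, N. and Mantegazza, C. (2012). A flow tangent to the Ricci flow via heat kernels and mass transport. arXiv:1208.5815.

Gretton, A., Herbrich, R., Smola, A., Bousquet, O., and Schölkopf, B. (2005). Kernel methods for measuring independence. *Journal of Machine Learning Research*, 6:2075–2129.

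Rosenblatt, M. (1975). A quadratic measure of deviation of two-dimensional density estimates and a test of independence. *The Annals of Statistics*, 3(1):1–14.

Sriperumbudur, B. K., Gretton, A., Fukumizu, K., Schölkopf, B., and Lanckriet, G. R. G. (2010). Hilbert space embeddings and metrics on probability measures. *Journal of Machine Learning Research*, 11:1517–1561.

Steinwart, I. (2001). On the influence of the kernel on the consistency of support vector machines. *Journal of Machine Learning Research*, 2:67–93.

Ziegel, J., Ginsbourger, D., and Dümbgen, L. (2022). Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. arXiv:2206.07588.
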